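\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}}
\newcommand{\Fhat}{\widehat{\mathcal{F}}}
\newcommand{\nr}[1]{\|#1\|_\rho}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stability of Adaptive Robust Model Predictive Control\\ via Contraction of Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof that the uncertainty-cancelling predictive controller of Sinha, Harrison, Richards, and Pavone is recursively feasible and input-to-state stable. The proof follows the size of the predicted trajectory. Shifting the prediction contracts it, and re-optimizing can expand it only by lowering the cost. Together these facts give a scalar recursion that we solve explicitly, with no regularity theory for the value function and no ISS-Lyapunov theorem. We keep the original setting of compact convex constraints, a convex terminal cost, and a state weight that may be singular. Stability is with respect to the compound disturbance, for the time-varying closed loop defined by the sequence of uncertainty sets, and on a feasible set that is a neighborhood of the origin. The disturbance gain depends on only finitely many updates of the uncertainty sets, and on none if the noise set has nonempty interior. Two examples show that neither the neighborhood requirement nor this dependence can be removed in general.
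\end{abstract}

\section{Introduction}

A controller that learns during operation must remain safe and stable while its model changes. Sinha, Harrison, Richards, and Pavone \cite{sinha} address this problem for constrained linear systems with an unknown additive nonlinearity. Their controller subtracts the part of the learned nonlinearity that the input can reach, and leaves the rest to robust model predictive control (MPC). Their main result is that the closed loop is recursively feasible and input-to-state stable (ISS) \cite[Thms.~2 and 3]{sinha}.

The usual route to such a result treats the optimal cost as an ISS-Lyapunov function. One bounds this cost above and below by comparison functions, finds a modulus of continuity that is uniform in time, and invokes a general stability theorem. These steps are delicate here. The feedback gains are decision variables, and they may become arbitrarily large as the uncertainty sets shrink. In addition, the stage cost need not dominate any comparison function of the state, because the state weight is only semidefinite.

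In this work, we avoid these steps by studying the predicted trajectory, which we call the \emph{plan}. Every plan decays geometrically, so deleting its first entry is a strict contraction in a weighted norm. The cost serves only to limit how far the optimizer can move the plan afterwards.

\subsection{Related Work}
We first recall the existing proofs and then the sources of the ideas we use.

\subsubsection{Value Function Arguments}
Goulart, Kerrigan, and Maciejowski \cite{gkm} prove ISS for affine disturbance feedback with polyhedral constraints from Lipschitz continuity of the value function. Goulart and Kerrigan \cite{gk} treat convex constraints and an expected cost through convexity of the value function. Our interpolation between plans in \eqref{eq:mix} is a version of their idea.

The closest proofs are that of \cite{sinha} and the proof of \cite[Thm.~2]{buj}, on which it is modeled. The former takes its comparison bounds and its continuity estimate from \cite{buj,limon}, and concludes with a time-varying form of the ISS-Lyapunov theorem \cite{jw}. It also uses a lower bound on the stage cost that requires a positive definite state weight. That hypothesis appears in the conference version \cite{sinhaconf}, but not in \cite{sinha}. The short argument for a related controller in \cite[Thm.~15]{schildbach} likewise rests on such a lower bound, continuity of the value function, and the ISS-Lyapunov theorem.

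\subsubsection{Prediction Dynamics}
The shifted candidate is the standard tool of MPC analysis \cite{mayne}. Predictions are viewed as the state of a stable autonomous system in \cite{krs}, and convergence is deduced from vanishing deviations from a fixed linear law in \cite{crz}. Lyapunov functions of the state together with an input sequence are used for suboptimal MPC \cite{allan}. Semidefinite costs are commonly handled by adding to the cost a storage function that comes from a detectability assumption \cite{grimm,kzg}. We also add a term to the cost, but ours is a norm of the plan and needs no such assumption.

\subsection{Contributions}
We prove both theorems of \cite{sinha} from three short lemmas and a scalar induction. Beyond linear algebra and compactness, we use one outside fact: a finite convex function on a finite-dimensional space is Lipschitz on bounded sets \cite[Thm.~10.4]{rock}. The argument covers singular state weights and gives explicit comparison functions. We read local ISS in the customary way, for a given time-varying system and a region that is a neighborhood of the origin (Definition~\ref{def:iss}). We show by example that the theorem becomes false if the region may be arbitrary, or if one estimate must serve all runs of the estimator.

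\subsection{Organization}
We describe the system in \S\ref{sec:prob} and the robust MPC problem in \S\ref{sec:back}. The controller and the complete proof are in \S\ref{sec:main}. The examples, which the proof does not use, are in \S\ref{sec:ex}, and \S\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),
\end{equation}
with noise $v(t)\in\calV$ and constraints $x(t)\in\calX$, $u(t)\in\calU$. The sets $\calX,\calV\subset\R^n$ and $\calU\subset\R^m$ are compact, convex, and contain the origin. The stage cost is $h(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. We write $\|\cdot\|$ for the Euclidean norm.

\begin{assumption}[structure]\label{as:f}
We have $f=W\phi$ for an unknown matrix $W$ with rows $w_i$ and a known map $\phi$ with $\|\phi(x)\|\le1$ on $\calX$.
\end{assumption}

The matrix $B$ has full column rank. We put $B^\dagger=(B^\top B)^{-1}B^\top$ and $\Pi=BB^\dagger$, so that $\Pi f$ is the matched part of $f$ and $(I-\Pi)f$ is the unmatched part.

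\section{Robust MPC Background}\label{sec:back}
The MPC problem at time $t$ uses a disturbance set $\Dhat(t)$ and an input set $\calU(t)$, which we construct in \S\ref{sec:ce}. Both are compact and convex, and
\begin{equation}\label{eq:nest}
\calV\subseteq\Dhat(t+1)\subseteq\Dhat(t),\qquad \calU(t)\subseteq\calU(t+1)\subseteq\calU .
\end{equation}

\subsection{Receding Horizon Control}
Fix a horizon $N\ge1$. A \emph{policy} consists of an initial state $x_0$, inputs $\bar u_k$, and gains $M_{kj}$ for $0\le j<k<N$. It generates the predictions
\begin{equation}\label{eq:policy}
u_k=\bar u_k+\sum_{j<k}M_{kj}d_j,\qquad x_{k+1}=Ax_k+Bu_k+d_k .
\end{equation}
It is \emph{feasible at time $t$} if, for all disturbances $d_j\in\Dhat(t)$, we have $(x_k,u_k)\in\calX\times\calU(t)$ for $k<N$ and $x_N\in\calO(t)$. With $\bar x_k$ denoting the prediction for zero disturbances, its cost is
\begin{equation}\label{eq:cost}
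J=\sum_{k=0}^{N-1}h(\bar x_k,\bar u_k)+V_N(\bar x_N).
\end{equation}
The MPC problem at $(x,t)$ is to minimize $J$ over the feasible policies with $x_0=x$. We write $u^\star(x,t)$ for the optimal $\bar u_0$, and $\calX_N$ for the set of states at which the problem is feasible at $t=0$. The terminal ingredients are those of \cite{sinha}.

\begin{assumption}[terminal ingredients]\label{as:term}
The function $V_N:\R^n\to[0,\infty)$ is convex with $V_N(0)=0$. For some gain $K$, with $A_K=A-BK$, and some class-$\mathcal K_\infty$ function $\alpha_N$,
\begin{equation}\label{eq:term}
V_N(x)-V_N(A_Kx)\ge\alpha_N(\|x\|)\ge h(x,-Kx)
\end{equation}
for all $x$. The set $\calO(t)$ is the maximal robust positive invariant set of $x^+=A_Kx+d$, $d\in\Dhat(t)$, subject to $(x,-Kx)\in\calX\times\calU(t)$.
\end{assumption}

\subsection{Invariant Sets}
By maximality, $\calO(t)$ consists of the states from which $u=-Kx$ meets the constraints forever, for all disturbances in $\Dhat(t)$. We therefore continue every policy by $u_k=-Kx_k$ for $k\ge N$. Feasibility at time $t$ then says exactly that
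\begin{equation}\label{eq:feas}
(x_k,u_k)\in\calX\times\calU(t)\quad\forall k\ge0,\ \ \forall d_0,d_1,\ldots\in\Dhat(t).
\end{equation}
The terminal set plays no further role.

\subsection{Input-to-State Stability}
As in \cite{sinha}, stability refers to the time-varying system
\begin{equation}\label{eq:loop}
x(t+1)=Ax(t)+Bu^\star(x(t),t)+d(t),\quad d(t)\in\Dhat(t),
\end{equation}
which is determined by the sequence of sets in \eqref{eq:nest}. Put $\bar d(t)=\max_{k<t}\|d(k)\|$, with $\bar d(0)=0$.

\begin{definition}[local ISS, cf.\ \cite{gkm,limon}]\label{def:iss}
A neighborhood $\calX_0$ of the origin is a \emph{region of attraction} on which \eqref{eq:loop} is \emph{locally ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution with $x(0)\in\calX_0$ exists for all $t\ge0$ and satisfies
\[
\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\bar d(t)).
\]
\end{definition}

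\section{Adaptive Robust MPC}\label{sec:main}
We now recall the controller of \cite{sinha}, reduce the closed loop to \eqref{eq:loop}, and prove the two theorems.

\subsection{Learning Requirements}
The estimator supplies $\hat f(x,t)=\widehat W(t)\phi(x)$, where $\widehat W(t)$ has rows $\hat w_i(t)$.

\begin{assumption}[online learning]\label{as:learn}
The estimator also supplies bounded sets with $\calW_i(t+1)\subseteq\calW_i(t)$. With probability at least $1-\delta$, we have $\hat w_i(t)-w_i\in\calW_i(t)$ for all $i$ and $t$.
\end{assumption}

We work on this event from now on. The radii $r_i(t)=\sup\{\|w\|:w\in\calW_i(t)\}$ are non-increasing in $t$.

\subsection{Certainty Equivalent Cancellation}\label{sec:ce}
Define the sets
\begin{align*}
\calD(t)&=\{\xi:|\xi_i|\le r_i(t)\ \forall i\},\\
\Fhat(t)&=\{\xi:|\xi_i|\le\|\hat w_i(j)\|+2r_i(j)\ \forall i,\ \forall j\le t\},\\
\Dhat(t)&=(I-\Pi)\Fhat(t)\oplus\Pi\calD(t)\oplus\calV,\\
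\calU(t)&=\calU\ominus B^\dagger\Fhat(t),
\end{align*}
where $\oplus$ is the Minkowski sum and $\ominus$ the Pontryagin difference. The first two are non-increasing symmetric boxes, so \eqref{eq:nest} holds. The applied input is
\begin{equation}\label{eq:law}
u(t)=u^\star(x(t),t)-B^\dagger\hat f(x(t),t).
\end{equation}

\begin{lemma}[cancellation]\label{lem:cancel}
If the MPC problem is feasible at $(x(t),t)$, then $x(t)\in\calX$, $u(t)\in\calU$, and the step \eqref{eq:plant}, \eqref{eq:law} has the form \eqref{eq:loop} with the compound disturbance
\[
d(t)=(I-\Pi)f+\Pi(f-\hat f)+v(t)\in\Dhat(t),
\]
where $f=f(x(t))$ and $\hat f=\hat f(x(t),t)$.
\end{lemma}
\begin{proof}
Feasibility gives $x(t)\in\calX$ and $u^\star\in\calU(t)$. For $j\le t$, both $\|w_i\|$ and $\|\hat w_i(t)\|$ are at most $\|w_i\|+r_i(t)\le\|\hat w_i(j)\|+2r_i(j)$. Since $\|\phi(x(t))\|\le1$, we get $f,\pm\hat f\in\Fhat(t)$ and $f-\hat f\in\calD(t)$. Now substitute \eqref{eq:law} into \eqref{eq:plant}.
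\end{proof}

\subsection{Plans}
The \emph{plan} of a policy is its infinite disturbance-free trajectory $z=(\bar x_k,\bar u_k)_{k\ge0}$, and we say that $z$ \emph{starts at} $\bar x_0$. Plans form a vector space with coordinates $(\bar x_0,\bar u_0,\dots,\bar u_{N-1})$, on which $J$ is a convex function. Let $\calZ(t)$ be the set of plans of the policies feasible at time $t$. Let $S$ be the shift that deletes the first entry of a plan.

Summing \eqref{eq:term} along $A_K^kx$ shows that $A_K^kx\to0$ for every $x$. Hence we can fix $\rho<1$ larger than the spectral radius of $A_K$, and define a norm on plans by
\[
\nr{z}=\sup_{k\ge0}\rho^{-k}\|(\bar x_k,\bar u_k)\| .
\]
Then
\begin{equation}\label{eq:shift}
\|\bar x_0\|\le\nr z,\quad \nr{Sz}\le\rho\nr z,\quad J(Sz)\le J(z),
\end{equation}
where the last inequality follows from \eqref{eq:term} at $\bar x_N$.

\begin{lemma}[shifting]\label{lem:shift}
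The sets $\calZ(t)$ are compact and convex, and $\calZ(t)\subseteq\calZ(t+1)$. For every $z\in\calZ(t)$ and $d\in\Dhat(t)$, some $y\in\calZ(t)$ starts at $\bar x_1+d$ and satisfies
\[
\nr{y-Sz}\le C_t\|d\| .
\]
The constant $C_t$ depends on the estimator only through $\Dhat(t)$, and not at all if $\calV$ has nonempty interior.
\end{lemma}
\begin{proof}
The inclusion follows from \eqref{eq:nest} and \eqref{eq:feas}. The gains matter only on the span of $\Dhat(t)$, so we let them vanish on its orthogonal complement. Taking at most one nonzero disturbance in \eqref{eq:feas} gives $\bar u_k\in\calU$ and $\|M_{kj}d\|\le\operatorname{diam}\calU$ for $d\in\Dhat(t)$. We bound the gains by letting $d$ run through a basis of the span, chosen in $\Dhat(t)$, or in $\calV$ if $\calV$ has nonempty interior. The constraints \eqref{eq:feas} are closed and convex in the policy, so $\calZ(t)$ is compact and convex.

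Now take a feasible policy with plan $z$, fix $d_0=d$, and discard the first step. What remains is again a policy, since each input, including $u_N=-Kx_N$, is affine in the earlier disturbances. It starts at $\bar x_1+d$ and still satisfies \eqref{eq:feas}. If $y$ is its plan, then $y-Sz$ is linear in $d$ by \eqref{eq:policy}, with coefficients bounded in terms of the gains.
\end{proof}

In particular, optimal plans exist whenever the problem is feasible. The case $d=0$ gives $S\calZ(t)\subseteq\calZ(t)$. Since $S^kz\to0$, every nonempty $\calZ(t)$ contains the zero plan.

The next lemma says that re-optimizing costs at most a factor $1/\rho$ in the squared norm, once the change in $J$ is counted. Shifting gains a factor $\rho^2$, which is more than enough.

\begin{lemma}[re-optimizing]\label{lem:opt}
There is $a>0$, independent of $t$ and of the estimator, such that the functions
\[
\Psi(z)=J(z)+a\nr z^2,\qquad \Phi(z)=J(z)+\frac a\rho\nr z^2
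\]
satisfy $\Psi(z)\le\Phi(y)$ whenever $z$ is optimal at time $t$ and $y\in\calZ(t)$ starts at the same state.
\end{lemma}
\begin{proof}
The form $q=\sum_{k<N}\bar u_k^\top R\bar u_k$ is positive definite on the plans that start at $0$. Hence $q\ge2\lambda\nr{\cdot}^2$ on that subspace for some $\lambda>0$. The midpoint of $y$ and $z$ is feasible, and $J-q$ is convex, so
\[
J(z)\le J\big(\tfrac{y+z}2\big)\le\tfrac12J(y)+\tfrac12J(z)-\tfrac14q(y-z).
\]
Thus $J(z)+\lambda\nr{y-z}^2\le J(y)$, which also shows that the optimal plan is unique. The triangle and Cauchy--Schwarz inequalities give
\[
\nr z^2\le\frac{\nr y^2}{\rho}+\frac{\nr{y-z}^2}{1-\rho}.
\]
Multiply this by $a=\lambda(1-\rho)$ and add it to the preceding inequality.
\end{proof}

\subsection{Stability}
The following two results are Theorems 2 and 3 of \cite{sinha}.

\begin{theorem}[recursive feasibility]\label{thm:feas}
Let Assumptions \ref{as:f}--\ref{as:learn} hold and let $x(0)\in\calX_N$. On the event of Assumption~\ref{as:learn}, the closed loop \eqref{eq:plant}, \eqref{eq:law} is a solution of \eqref{eq:loop}. For all $t\ge0$, the MPC problem is feasible, $x(t)\in\calX$, and $u(t)\in\calU$.
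\end{theorem}
\begin{proof}
Suppose the problem is feasible at $(x(t),t)$, with optimal plan $z$. Lemma~\ref{lem:cancel} gives the constraints at time $t$, and $x(t+1)=\bar x_1+d(t)$ with $d(t)\in\Dhat(t)$. By Lemma~\ref{lem:shift}, a plan in $\calZ(t)\subseteq\calZ(t+1)$ starts at $x(t+1)$. The claim follows by induction.
\end{proof}

\begin{theorem}[input-to-state stability]\label{thm:iss}
Let Assumptions \ref{as:f}--\ref{as:learn} hold, and let $\calX_N$ be a neighborhood of the origin, as Definition~\ref{def:iss} requires. Then \eqref{eq:loop} is locally ISS with region of attraction $\calX_N$. More precisely, every solution with $x(0)\in\calX_N$ satisfies
\begin{equation}\label{eq:iss}
\|x(t)\|^2\le\frac{c_1\|x(0)\|}{1+t\|x(0)\|}+c_2\sqrt{\bar d(t)} .
\end{equation}
The constant $c_1$ and an integer $T$ are determined by the MPC problem at $t=0$. The constant $c_2$ depends in addition only on $\Dhat(1),\dots,\Dhat(T-1)$, and not on these if $\calV$ has nonempty interior.
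\end{theorem}

\begin{proof}
Solutions exist for all time by Lemma~\ref{lem:shift}. Let $z(t)$ be the optimal plan and $\psi_t=\Psi(z(t))$. Every $\calZ(t)$ lies in the bounded set of plans with coordinates in $\calX\times\calU^N$, which contains $0$. Let $\Delta$ be the diameter of this set, let $L$ be a Lipschitz constant of the convex function $\Phi$ on it, and put $H=L\Delta$. On this set,
\begin{equation}\label{eq:sandwich}
a\nr z^2\le\Psi(z)\le\Phi(z)\le L\nr z\le H .
\end{equation}
Choose $r>0$ such that $\calX_N$ contains the closed ball of radius $2r$ about the origin. Put $\varepsilon=ar^2$, so that $\varepsilon\le H$ by \eqref{eq:sandwich}. Finally, put $c=\min\{a(1-\rho)/L^2,\,1/(3H)\}$ and $T=\lceil2/(c\varepsilon)\rceil$.

\emph{Step 1: Descent.} By \eqref{eq:shift} and \eqref{eq:sandwich},
\[
\Phi(Sz(t))\le\psi_t-a(1-\rho)\nr{z(t)}^2\le\psi_t-c\psi_t^2 .
\]
So, for any $y\in\calZ(t+1)$ that starts at $x(t+1)$, Lemma~\ref{lem:opt} gives
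\begin{equation}\label{eq:descent}
\psi_{t+1}\le\Phi(y)\le\psi_t-c\psi_t^2+L\nr{y-Sz(t)} .
\end{equation}

\emph{Step 2: Choice of $y$.} Lemma~\ref{lem:shift} provides one candidate. Near the origin, convexity provides another whose constant does not depend on $t$. Suppose $p\in\calZ(t)$ starts at $\xi$ with $\|\xi\|\le r$, and some plan in $\calZ(t)$ starts at $\xi+d$. Then one such plan $y$ satisfies
\begin{equation}\label{eq:mix}
\nr{y-p}\le\theta\Delta,\qquad\theta=\|d\|/r .
\end{equation}
Indeed, any such plan works if $\theta\ge1$, and $y=p$ works if $\theta=0$. Otherwise, some $p'\in\calZ(0)\subseteq\calZ(t)$ starts at $\xi+d/\theta$, and we take $y=(1-\theta)p+\theta p'$.

With $p=0$ and $d=x(0)$, this and Lemma~\ref{lem:opt} give
\begin{equation}\label{eq:init}
\psi_0\le\Phi(y)\le L\nr y\le(H/r)\|x(0)\| .
\end{equation}
If $\psi_t\le\varepsilon$, then $\nr{Sz(t)}\le r$, so \eqref{eq:mix} also applies with $p=Sz(t)$ and $d=d(t)$. Let $\kappa=\max\{H/r,LC_0,\dots,LC_{T-1}\}$. Inserting the two candidates in \eqref{eq:descent}, we obtain
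\begin{equation}\label{eq:rec}
\psi_{t+1}\le\psi_t-c\psi_t^2+\kappa\|d(t)\|\quad\text{if }t<T\text{ or }\psi_t\le\varepsilon .
\end{equation}

\emph{Step 3: Solving the recursion.} Fix a time $\tau$ and put
\[
s=\sqrt{\kappa\bar d(\tau)/c},\qquad b_t=\frac{\psi_0}{1+ct\psi_0}.
\]
Suppose first that $s\le\varepsilon/2$. We show by induction that $\psi_t\le b_t+s$ for $t\le\tau$. This is clear for $t=0$, so assume it for some $t<\tau$. If $t\ge T$, then $\psi_t\le1/(cT)+s\le\varepsilon$, so \eqref{eq:rec} applies in every case. The map $\psi\mapsto\psi-c\psi^2$ increases on $[0,1/(2c)]$, and $b_t+s\le3H/2\le1/(2c)$. Therefore
\begin{align*}
\psi_{t+1}&\le b_t+s-c(b_t+s)^2+cs^2\\
&\le b_t(1-cb_t)+s\le\frac{b_t}{1+cb_t}+s=b_{t+1}+s .
\end{align*}
If instead $s>\varepsilon/2$, then $\psi_\tau\le H\le2Hs/\varepsilon$. In both cases,
\[
a\|x(\tau)\|^2\le\psi_\tau\le b_\tau+2Hs/\varepsilon .
\]
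By \eqref{eq:init}, this proves \eqref{eq:iss} with $c_1=\max\{H/r,1/c\}/a$ and $c_2=2H\sqrt{\kappa/c}/(a\varepsilon)$. The square roots of the two terms in \eqref{eq:iss} are the functions $\beta$ and $\gamma$. The stated dependence of $c_2$ follows from that of $C_t$.
\end{proof}

\begin{remark}\label{rem:nbhd}
Lemma~\ref{lem:shift} applied to the zero plan shows that a nonempty $\calX_N$ contains $\Dhat(0)$, which in turn contains $\calV$ and $\calD(0)$. So $\calX_N$ is automatically a neighborhood of the origin if $0\in\operatorname{int}\calV$, or if every prior radius $r_i(0)$ is positive. The feasible sets only grow, so the proof also applies from any later initial time.
\end{remark}

\section{Examples}\label{sec:ex}
We now show that the two conventions in our reading of local ISS are needed. Both examples use the quadratic-over-linear constraint that underlies the classical discontinuous convex function of \cite[\S10]{rock}. Write $x=(\xi_1,\dots,\xi_6)$ and $u=(\mu_1,\mu_2,\mu_3)$, and take
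\begin{align*}
Ax+Bu&=(\mu_1,\ \xi_3,\ \mu_2,\ \xi_5,\ \mu_3,\ -\xi_6/2),\\
h(x,u)&=\mu_1^2+(\mu_2-2\mu_1)^2+(\mu_3+2\mu_1)^2 .
\end{align*}
Let $f=0$, $\phi=1$, $\calV=\{0\}$, $\calU=[-1,1]^3$, and $N=3$. Assumption~\ref{as:term} holds with $K=0$, $V_N(x)=\sum_{k\ge0}\|A^kx\|^2$, and $\alpha_N(s)=s^2$.

\subsection{A Feasible Set That Is Not a Neighborhood}
Let the model be known exactly, so that $\Fhat(t)=\Dhat(t)=\{0\}$, and let
\[
\calX=\{x:\|x\|_\infty\le1,\ \xi_1,\xi_2\ge0,\ \xi_4^2\le\xi_1\xi_2\}.
\]
For $0<\eta\le1$, the state $x(0)=(0,0,\eta^2,0,\eta,0)$ is feasible, using the input $(1,0,0)$ followed by zeros. Every input gives $\xi_2(1)=\eta^2$ and $\xi_4(1)=\eta$, so the state constraint forces $\xi_1(1)=1$. Thus $\|x(1)\|\ge1$ for arbitrarily small $x(0)\in\calX_N$ and no disturbance. No ISS estimate holds on $\calX_N$.

\subsection{A Gain That Depends on the Uncertainty Sets}
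The sets $\Dhat(t)$ are computed from data and may differ between runs. When $\calV$ has nonempty interior, Theorem~\ref{thm:iss} gives one estimate for all runs with the same prior. In general, there is no such estimate. Let $\calX$ be the convex set defined by $\|x\|_\infty\le16$, $\xi_2\le1$, $3+\xi_1\ge\max\{0,\xi_6\}$, and
\begin{equation}\label{eq:cone}
(1+\xi_4)^2\le(1-\xi_2)(3+\xi_1).
\end{equation}

Only the fifth row of $W$ is uncertain. The estimator starts with $\hat w_5(0)=0$ and $\calW_5(0)=[-\frac14,\frac14]$. For $t\ge1$, it returns $\hat w_5(t)=-\eta$ and $\calW_5(t)=[-\eta,\eta]$, where $\eta=\min\{|\xi_4(0)|,\frac16\}$. This satisfies Assumption~\ref{as:learn}. With $e_5$ the fifth unit vector, we have $d(0)=0$ and, for $t\ge1$,
\[
d(t)=\eta e_5,\qquad\Dhat(t)=[-\eta,\eta]e_5 .
\]
For $t\ge1$, the set $\calU(t)$ also requires $|\mu_3|\le1-3\eta$.

The zero input is feasible near the origin, so $\calX_N$ is a neighborhood of it. For $0<\eta\le\frac16$, it also contains $x(0)=(13,0,0,\eta,0,16)$: use the inputs $0$ and $(1,0,0)$, followed by zeros. From this state, $\xi_6(2)=4$ forces $\mu_1(1)=1$.

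Suppose that $\mu_1(t)=1$ for some $t\ge1$. We claim that the MPC input is then
\[
u^\circ=(1,\ 1-4\eta^2,\ -1+3\eta).
\]
Every feasible first input has $\mu_3\ge-1+3\eta$. It also has $\mu_2\le1-4\eta^2$, by \eqref{eq:cone} at prediction step two with $d_0=\eta e_5$. Among such inputs with $\mu_1=1$, only $u^\circ$ minimizes $h$.

Consider the policy $u_0=u^\circ$, $u_1=(\sigma,0,0)$, $u_2=0$, where $d_0=\sigma\eta e_5$ and $|\sigma|\le1$. We check that it is feasible. At step one, its coordinates $\xi_1,\xi_2,\xi_4,\xi_6$ agree with those of the optimal policy, and $|\xi_3|,|\xi_5|\le1$. At step two, $\xi_6\le1$ and \eqref{eq:cone} reads $(3+\sigma)^2\eta^2\le4\eta^2(3+\sigma)$, which holds. Afterwards, $\xi_1=\xi_2=0$, $|\xi_4|\le\eta$, and $\xi_6\le1$. The cost of this policy is $h(x,u^\circ)$ plus the terminal cost of the uncontrolled coordinate $\xi_6$, which every policy pays. This proves the claim.

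It follows that $\xi_2(t+2)=1-4\eta^2$ and $\xi_4(t+2)=-1+4\eta$. By Theorem~\ref{thm:feas}, \eqref{eq:cone} holds at time $t+2$, and this forces $\mu_1(t+1)=1$. By induction, $\xi_1(t)=1$ for all $t\ge2$, although $\|d(t)\|\le\eta$ throughout. A pair $(\beta,\gamma)$ common to all runs would have $\gamma(\eta)\ge1$ for every small $\eta>0$, which is impossible.

\section{Discussion and Conclusions}\label{sec:conc}
The guarantees of \cite{sinha} reduce to two properties of plans. Shifting a feasible plan keeps it feasible and contracts it, and re-optimizing moves it by at most a constant times the square root of the cost saved. The estimator enters only through Lemma~\ref{lem:cancel} and the inclusions \eqref{eq:nest}. The contraction comes from the terminal law, so the state weight may even be zero. We have not tried to optimize the rates in \eqref{eq:iss}. Since the second example uses a curved constraint, a natural next step is to study when polyhedral constraints give a gain common to all runs, even if $\calV$ has empty interior.

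\end{document}
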